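# Minimax Tests with Prior Information for Regression Coefficients in High Dimensional Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much a prior direction, or prior signs, can improve tests for regression coefficients in high dimensional partially linear models. Suppose that the nuisance functions are Lipschitz, fourth moments are bounded, and the unknown covariance has eigenvalues in $[1,\kappa]$. Let the cosine between the coefficient vector and a given direction be at least a fixed $\tau>0$. For $n\le p=o(n^2)$, the minimax rate for the squared signal is $\min\{p^{k-1}/n^k,\sqrt p/n\}$, where $k$ is the least degree at which the Chebyshev polynomial exceeds $1/\tau$ at $(\kappa+1)/(\kappa-1)$. An empirical likelihood test with a standard chi-square limit attains this rate. In Gaussian models the result extends to nuisance parameters. For Gaussian models with $p\to\infty$ and $p=o(n^2)$, knowing all signs is worth a factor $1.757\ldots$ in sample size when the covariance is the identity. It is worth nothing asymptotically when $p/n\to\infty$ and the covariance is only known to lie within $\delta_n$ of the identity, where $p^{-1/4}\ll\delta_n\ll1$.

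**Keywords** Chebyshev polynomials, empirical likelihood test, minimax lower bound, partially linear models, prior information.

## 1 Introduction

Expression studies, such as the melanoma study analyzed in [1], measure many thousands of genes on a few hundred patients, along with environmental variables that may act nonlinearly. Earlier studies often suggest the direction of the gene effects, or their signs. To see what this knowledge is worth, consider the partially linear model

$$Y_i=X_i^{\mathrm T}\beta+g(T_i)+\varepsilon_i,\quad i=1,2,\cdots,n,\tag{1}$$

with $X_i\in\mathbb R^p$ and $g$ unknown, and the hypotheses

$$H_0:\beta=\beta_0\quad\text{vs}\quad H_1:\beta\ne\beta_0.\tag{2}$$

Subtracting $X_i^{\mathrm T}\beta_0$ from $Y_i$, we take $\beta_0=0$.

For linear models with $p>n$, [2] tested (2) by a quadratic U-statistic. [4] combined a quadratic and a linear estimating function through empirical likelihood [3]. Liu, Ren and Zhang [1] carried this method over to (1). Their linear function uses a direction $\alpha$, chosen from prior information or set to $(1,\cdots,1)^{\mathrm T}$, and their simulations show that the power depends heavily on this choice. This raises the question of how much any test can gain from $\alpha$.

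Without prior information, the detection rate for the squared signal is $\sqrt p/n$ [5, 6]. In the Gaussian sequence model with known noise covariance, [7] showed that any fixed acute angle to a given direction removes the dependence on $p$, while known signs leave the rate unchanged. An unknown design covariance is known to make estimation harder. [8] showed this for the explained variance. [9] found the sample complexity of estimating that quantity to constant accuracy, using polynomial approximation of $1/x$, and [10] studied linear functionals when $p$ is proportional to $n$. To our knowledge, the detection rate with a prior direction and unknown covariance has not been determined.

We make two contributions. First, we find this rate, up to constants, for covariances with bounded condition number and angles bounded away from $90^\circ$. In contrast with [7], the rate depends polynomially on $p$ once the angle reaches an explicit threshold, and its exponent jumps at a sequence of further thresholds. We locate these exactly and also obtain the rate in the windows around them. Second, for Gaussian models we find the exact asymptotic minimax power under known signs, both for identity covariance and, when $p\gg n$, for covariances near the identity.

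The polynomial approximation in our upper bound follows [9], and our extremal matrix is the classical worst case for conjugate gradients [11]. The main new step is a bound showing that this matrix, planted in random directions, hides a weak signal from every test. The results on signs use the method of least favorable sparse priors [12].

Section 2 presents the test and the lower bound. Section 3 allows nuisance parameters, and Section 4 treats signs. Section 5 gives a numerical example and Section 6 a discussion. The proofs are in the Appendix.

## 2 The Proposed Test

Let $\|\cdot\|$ be the Euclidean or operator norm, and let $\|\alpha\|=1$. We remove $g$ by differencing, as in [13]. Sort the observations by $T_i$, form $\lfloor n/2\rfloor$ disjoint consecutive pairs, and keep the $\lfloor n/4\rfloor$ pairs with the smallest gaps in $T$. Denote by $(x_i,y_i)$ the difference of $(X,Y)$ within the $i$th retained pair, divided by $\sqrt2$.

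Fix an integer $L\ge1$. Split the retained pairs, in order, into groups $G_0,\cdots,G_L$ of size $m=\lfloor\lfloor n/4\rfloor/(L+1)\rfloor$. With $S_j=m^{-1}\sum_{i\in G_j}x_ix_i^{\mathrm T}$, define

$$a_0=\frac1m\sum_{i\in G_0}y_ix_i,\qquad a_1=\alpha,\qquad a_{j+1}=S_ja_j\quad(1\le j<L).$$

For $i\in G_L$, put $Z_i=y_i(x_i^{\mathrm T}a_0,\cdots,x_i^{\mathrm T}a_L)^{\mathrm T}$ and

$$l_m=-2\log\sup\Big\{\prod_{i\in G_L}mq_i\ \Big|\ q_i\ge0,\ \sum q_i=1,\ \sum q_iZ_i=0\Big\},$$

with $l_m=\infty$ if no positive weights are feasible. Let $\nu$ be the rank of $(a_0,\cdots,a_L)$. We reject $H_0$ when $l_m>\chi^2_{\nu,b}$, the upper $b$-quantile of $\chi^2_\nu$. The directions $a_0$ and $a_1$ play the roles of the quadratic and linear functions in [1].

Fix $\kappa>1$ and $M\ge3\kappa^2$. The observations are independent and identically distributed, and we assume the following.

**A1** $T_i\in[0,1]$ and $X_i=\eta(T_i)+d_i$, where $E(d_i|T_i)=0$, $\mathrm{Var}(d_i|T_i)=\Sigma$, and $E\{(u^{\mathrm T}d_i)^4|T_i\}\le M\|u\|^4$ for all $u$.

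**A2** The eigenvalues of $\Sigma$ lie in $[1,\kappa]$.

**A3** $\varepsilon_i$ is independent of $(X_i,T_i)$, with mean zero, unknown variance $\sigma^2>0$, and $E\varepsilon_i^4\le M\sigma^4$.

**A4** $|g(s)-g(t)|\le M\sigma|s-t|$ and $\|\eta(s)-\eta(t)\|\le Mn^{3/4}|s-t|$.

**Remark 2.1** Our $\Sigma$ is the matrix $\Sigma_1$ of [1], which does not impose the upper bound in A2. The condition on $\eta$ covers uniformly Lipschitz coordinates when $p\le n^{3/2}$.

**Theorem 2.1** *Under A1–A4 and $H_0$, $P(l_m>\chi^2_{\nu,b})\to b$ as $n\to\infty$, uniformly over $p$ and the model.*

We measure the signal by $R^2=\beta^{\mathrm T}\Sigma\beta/(\sigma^2+\beta^{\mathrm T}\Sigma\beta)$, and consider the alternatives

$$H_1(\tau,\rho):\quad|\alpha^{\mathrm T}\beta|\ge\tau\|\beta\|,\qquad R^2\ge\rho^2.$$

Let $\mathcal C_k$ be the Chebyshev polynomial, $\mathcal C_k(\cos t)=\cos kt$. The thresholds

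$$\tau_k=1\Big/\mathcal C_k\Big(\frac{\kappa+1}{\kappa-1}\Big)$$

decrease strictly from $\tau_0=1$ to zero. Define

$$r(n,p,\tau)=\min\left\{\frac{\sqrt p}{n},\ \min_{k:\,\tau_k<\tau}\frac{(1+p/n)^{k-1}}{n(\tau-\tau_k)^2}\right\}.\tag{3}$$

Fix $\tau_*\in(0,1]$ and take $L$ with $\tau_L<\tau_*$. Below, $p$ and $\tau\in[\tau_*,1]$ may depend on $n$ in any way.

**Theorem 2.2** *Under A1–A4, if $\rho^2/r(n,p,\tau)\to\infty$, then $P(l_m>\chi^2_{\nu,b})\to1$ uniformly over $H_1(\tau,\rho)$.*

The test uses $\tau$ and $\kappa$ only through the choice of $L$. Our main theorem shows that no test has a better rate.

**Theorem 2.3** *For each $\epsilon>0$ there is $c=c(\epsilon,\kappa,\tau_*)>0$ with the following property. For all $n,p\ge1$, all $\tau\in[\tau_*,1]$, all $0<\rho^2\le c\min\{r(n,p,\tau),1\}$, and every test $\phi$,*

$$\inf_{H_1(\tau,\rho)}E\phi\le\sup_{H_0}E\phi+\epsilon.$$

*Both extrema are over models satisfying A1–A4. The inequality remains true if they are restricted to Gaussian $(X_i,Y_i)$ with $g=0$, $\eta=0$ and $\mathrm{Var}(Y_i)=1$.*

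**Remark 2.2** For fixed $\tau\in(\tau_k,\tau_{k-1}]$ and $p\ge n$,

$$r(n,p,\tau)\asymp\min\{p^{k-1}/n^k,\ \sqrt p/n\}.$$

Thus, for fixed $\tau>\tau_1=(\kappa-1)/(\kappa+1)$, the rate is $1/n$ in every dimension. For $\tau\le\tau_1$ and $p\ge n^2$, even a small fixed $R^2$ cannot be detected. The $k$th and $(k+1)$th terms of (3) cross when $\tau-\tau_k\asymp\sqrt{n/p}$. If $\Sigma$ were known, the proof of Theorem 2.2 with the direction $\Sigma^{-1}\alpha$ would give $1/n$ for every $\tau\ge\tau_*$. So the loss is caused by the unknown covariance.

**Remark 2.3** The linear function of [1] estimates $\alpha^{\mathrm T}\Sigma\beta$, which can vanish when $\tau\le\tau_1$. Its quadratic function has local alternatives of squared size $\sqrt{p/n}$ under A2, by [1, (8)]. The direction $a_j$ estimates $\alpha^{\mathrm T}\Sigma^j\beta$. The first $k$ of these quantities can vanish together, for some admissible $\Sigma$ and $\beta\ne0$ in large dimension, exactly when $\tau\le\tau_k$.

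## 3 The Partial Test with Nuisance Parameters

Split $X_i$ into $X_i^{(1)}\in\mathbb R^{p_1}$ and $X_i^{(2)}\in\mathbb R^{p_2}$, with coefficients $\beta^{(1)}$ and $\beta^{(2)}$. We test $\beta^{(2)}=0$ with $\beta^{(1)}$ unrestricted. Now $\alpha$, $R^2$ and $H_1(\tau,\rho)$ refer to $\beta^{(2)}$ and to the matrix $\Sigma$ below.

**B1** $T_i\in[0,1]$ and $X_i^{(2)}=\zeta X_i^{(1)}+\eta(T_i)+d_i$, with $\zeta$ unrestricted. The variables $d_i\sim N(0,\Sigma)$, $\varepsilon_i\sim N(0,\sigma^2)$ and $(X_i^{(1)},T_i)$ are independent.

**B2** $|g(s)-g(t)|\le M\sigma|s-t|$ and $\|\eta(s)-\eta(t)\|\le M|s-t|$.

**B3** $N=n-p_1$ satisfies $N/\sqrt n\to\infty$.

Divide $[0,1]$ into $K=\lceil N^{1/2}n^{1/4}\rceil$ equal intervals. Let $O$ be an $(N-K)\times n$ matrix with orthonormal rows, determined by $(X^{(1)},T)$, which annihilates the columns of $X^{(1)}$ and the indicators of these intervals. Use the rows of $(OX^{(2)},OY)$ as the $(x_i,y_i)$ of Section 2, with $m=\lfloor(N-K)/(L+1)\rfloor$.

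**Theorem 3.1** *Under A2 and B1–B3, the conclusions of Theorems 2.1 and 2.2 hold for this test, with $r(N,p_2,\tau)$ in place of $r(n,p,\tau)$. The inequality of Theorem 2.3 holds over this class with the same replacement.*

**Remark 3.1** For nuisance functions of smoothness $h$, [1] requires $p_1=O(n^{1/(2h+1)})$. In the Gaussian case, Theorem 3.1 allows $p_1/n\to1$.

## 4 The Test with Known Signs

The choice $\alpha\propto(1,\cdots,1)^{\mathrm T}$ is suited to coefficients of a common sign, as in the simulations of [1]. We now ask what it is worth to know that $\beta^{(2)}\ge0$ in every coordinate. Any other known sign pattern reduces to this one.

Assume B1–B3, where $p_1=0$ is allowed, and write $p=p_2$. Replace A2 by $\|\Sigma-I\|\le\delta_n$. Let $\Pi_n$ be the supremum, over tests of level $b$, of the smallest power against

$$\beta^{(2)}\ge0,\qquad R^2\ge\rho^2=\lambda\sqrt{2p}/N,$$

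where $\lambda>0$ is fixed. Let $z_b$ be the upper $b$-quantile of the standard normal distribution function $\Phi$. Put

$$c_*^2=\min_{x>0}\frac{2(e^x-1)}{x^2}.$$

The minimum is attained at $x_*\approx1.594$, and $c_*\approx1.757$.

**Theorem 4.1** *Suppose that B1–B3 hold, $p\to\infty$ and $p=o(N^2)$.*

*(i) If $\delta_n=0$, then $\Pi_n\to\Phi(c_*\lambda-z_b)$.*

*(ii) If $p/N\to\infty$, $\delta_n\to0$ and $\delta_np^{1/4}\to\infty$, then $\Pi_n\to\Phi(\lambda-z_b)$. A quadratic test attains this limit against all $\beta^{(2)}$ with $R^2\ge\rho^2$, whatever their signs.*

**Remark 4.1** The optimal statistic in (i) is a sum of exponentials of the marginal scores. The quadratic test needs $N$ to be $c_*$ times as large to match it. In (ii), no test improves on the quadratic test in minimax power, even though $\Sigma\to I$.

## 5 Numerical Example

The autoregressive design of [1], with correlation $0.5$, has eigenvalues in $[1/3,3]$. After rescaling, this corresponds to $\kappa=9$, for which $\tau_1=4/5$, $\tau_2=8/17$ and $\tau_3=16/65$. Table 1 evaluates (3). Its entries are worst-case rates over A2, not rates for that particular design.

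**Table 1** The order of $r(n,p,\tau)$ for $\kappa=9$ and fixed $\tau$

| Cosine $\tau$ | Angle | $p=n^{1.2}$ | $p=n^{1.5}$ | $p=n^{1.8}$ |
|---|---|---|---|---|
| $(4/5,1]$ | below $36.9^\circ$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| $(8/17,4/5]$ | $36.9^\circ$–$61.9^\circ$ | $n^{-0.8}$ | $n^{-0.5}$ | $n^{-0.2}$ |
| $(16/65,8/17]$ | $61.9^\circ$–$75.7^\circ$ | $n^{-0.6}$ | $n^{-0.25}$ | $n^{-0.1}$ |
| $(0,16/65]$ | $75.7^\circ$ or more | $n^{-0.4}$ | $n^{-0.25}$ | $n^{-0.1}$ |

The least favorable model at $\tau=4/5$ is explicit. Draw a random unit vector $v\perp\alpha$. Let $\Sigma$ act as

$$\begin{pmatrix}1.8&2.4\\2.4&8.2\end{pmatrix}$$

on the basis $(\alpha,v)$ and as the identity on its orthogonal complement. Take $\beta\propto0.8\alpha-0.6v$. Then $\Sigma\beta\propto v$, so $X_i^{\mathrm T}\alpha$ is independent of $Y_i$, although $\beta$ is within $37^\circ$ of $\alpha$.

## 6 Discussion

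Under a bounded condition number, the value of a prior direction is described by (3). The lower bound holds in the Gaussian linear model, so no better treatment of $g$ can improve it. The matching test needs no adjustment factor for dependence between $X$ and $T$. Known signs give a constant gain under identity covariance, and a vanishing uncertainty about the covariance removes that gain when $p\gg N$.

We have not determined the sharp constants in (3), the rate when $\tau\to0$ and $p=n^{1+o(1)}$, or the value of signs when $\Sigma$ is unknown and $p/N$ is bounded. The sample splitting in Section 2 costs a constant factor, and we have not studied its finite sample effect.

## References

[1] Liu Y, Ren M Y, and Zhang S G, Empirical likelihood test for regression coefficients in high dimensional partially linear models, *Journal of Systems Science and Complexity*, 2021, **34**: 1135–1155.

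[2] Zhong P S and Chen S X, Tests for high-dimensional regression coefficients with factorial designs, *Journal of the American Statistical Association*, 2011, **106**: 260–274.

[3] Owen A B, *Empirical Likelihood*, Chapman and Hall, 2001.

[4] Peng L, Qi Y C, and Wang R D, Empirical likelihood test for high dimensional linear models, *Statistics and Probability Letters*, 2014, **86**: 85–90.

[5] Verzelen N and Villers F, Goodness-of-fit tests for high-dimensional Gaussian linear models, *The Annals of Statistics*, 2010, **38**: 704–752.

[6] Ingster Y I, Tsybakov A B, and Verzelen N, Detection boundary in sparse regression, *Electronic Journal of Statistics*, 2010, **4**: 1476–1526.

[7] Wei Y, Wainwright M J, and Guntuboyina A, The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii, *The Annals of Statistics*, 2019, **47**: 994–1024.

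[8] Verzelen N and Gassiat E, Adaptive estimation of high-dimensional signal-to-noise ratios, *Bernoulli*, 2018, **24**: 3683–3710.

[9] Kong W and Valiant G, Estimating learnability in the sublinear data regime, 2018, arXiv:1805.01626.

[10] Lu J, Optimal linear functional estimation for proportionally high-dimensional linear models, 2026, arXiv:2610.06875.

[11] Greenbaum A, Comparison of splittings used with the conjugate gradient algorithm, *Numerische Mathematik*, 1979, **33**: 181–193.

[12] Ingster Y I and Suslina I A, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, 2003.

[13] Yatchew A, An elementary estimator of the partial linear model, *Economics Letters*, 1997, **57**: 135–143.

[14] Gross L, Logarithmic Sobolev inequalities, *American Journal of Mathematics*, 1975, **97**: 1061–1083.

[15] Davidson K R and Szarek S J, Local operator theory, random matrices and Banach spaces, *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 2001.

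[16] Janson S, Random regular graphs: Asymptotic distributions and contiguity, *Combinatorics, Probability and Computing*, 1995, **4**: 369–405.

[17] Hoeffding W, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, 1963, **58**: 13–30.

## Appendix

Constants $c,C$ may change from line to line and do not depend on $n,p,\tau$. We write TV for total variation distance and KL for Kullback–Leibler divergence. Put

$$Q_k(x)=\tau_k\,\mathcal C_k\Big(\frac{\kappa+1-2x}{\kappa-1}\Big),\qquad P_k(x)=\frac{1-Q_k(x)}{x}.$$

Then $Q_k(0)=1$, $|Q_k|\le\tau_k$ on $[1,\kappa]$, and $P_k$ is a polynomial of degree exactly $k-1$.

In the proofs of Theorems 2.1 and 2.2 we condition on all the $T_i$, and all bounds are uniform in them. The gaps within pairs sum to at most one, so each retained gap is at most $4/n$. Hence the $(x_i,y_i)$ are independent and

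$$x_i=\mu_i+\tilde d_i,\quad y_i=x_i^{\mathrm T}\beta+\omega_i+\tilde\varepsilon_i,\quad\|\mu_i\|\le Cn^{-1/4},\quad|\omega_i|\le C\sigma/n.\tag{4}$$

Here $\mu_i,\omega_i$ are nonrandom, and $\tilde d_i,\tilde\varepsilon_i$ are independent and centered, with variances $\Sigma,\sigma^2$. The statistic is invariant under scaling of $y$, so we take $\sigma^2+\beta^{\mathrm T}\Sigma\beta=1$. Then $Ey_i^4\le C$, $E(u^{\mathrm T}x_i)^4\le C\|u\|^4$, and $R^2/\kappa\le\|\beta\|^2\le R^2$.

We first record two standard facts about empirical likelihood (see [3]).

**Lemma 6.1** *Let $l_m$ be the empirical likelihood statistic of $Z_1,\cdots,Z_m\in\mathbb R^\nu$, with $\nu$ fixed.*

*(a) If $z_i=u^{\mathrm T}Z_i$ are not all zero, then $l_m\ge|\sum z_i|/(\sum z_i^2)^{1/2}-1/2$.*

*(b) Suppose that the $Z_i$ are independent and, uniformly in $i$, $\sqrt mEZ_i\to0$, $EZ_iZ_i^{\mathrm T}\to I$ and $E\|Z_i\|^4\le C$. Then $l_m\xrightarrow{d}\chi^2_\nu$.*

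*Proof* For feasible weights, the arithmetic–geometric mean inequality gives $\prod mq_i(1+t^{\mathrm T}Z_i)\le1$ whenever all $1+t^{\mathrm T}Z_i>0$. Thus

$$l_m\ge F(t):=2\sum\log(1+t^{\mathrm T}Z_i).$$

For (a), take $t=\pm u/\{2(\sum z_i^2)^{1/2}\}$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

In (b), we have $W=m^{-1/2}\sum Z_i\xrightarrow{d}N(0,I)$, $m^{-1}\sum Z_iZ_i^{\mathrm T}\xrightarrow{p}I$ and $\max\|Z_i\|=o_p(\sqrt m)$. So $F(u/\sqrt m)=2u^{\mathrm T}W-\|u\|^2+o_p(1)$ uniformly on bounded sets. By concavity, with probability tending to one $F$ has a stationary point $t$, and $F(t)=\|W\|^2+o_p(1)$. The weights $q_i=1/\{m(1+t^{\mathrm T}Z_i)\}$ are feasible and give $l_m=F(t)$. ∎

*Proof of Theorem 2.1* Condition also on $G_0,\cdots,G_{L-1}$. Choose a basis $B$ of the span of the $a_j$ with $B^{\mathrm T}\Sigma B=I_\nu$, so that $\|B\|\le1$. Replacing $Z_i$ by $y_iB^{\mathrm T}x_i$ does not change $l_m$. Under $H_0$, (4) shows that these vectors have mean $O(n^{-5/4})$, second moment matrix $I+O(n^{-1/2})$, and bounded fourth moments. The bounds are uniform and $\nu\le L+1$. Thus Lemma 6.1(b) applies along every sequence of models and conditioning values with constant $\nu$, which proves the theorem. ∎

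*Proof of Theorem 2.2* Take any sequence of alternatives. Put $h=1+p/n$ and $r_k=h^{k-1}/\{n(\tau-\tau_k)^2\}$. For $k>L$ we have $r_k\ge(\tau_*-\tau_L)^2r_L$. Passing to a subsequence, either $n\|\beta\|^2/\sqrt p\to\infty$, or $\|\beta\|^2/r_k\to\infty$ for a fixed $k\le L$ with $\tau_k<\tau$. In both cases $n\|\beta\|^2\to\infty$, so (4) gives

$$\bar\gamma_j:=m^{-1}\sum_{i\in G_j}E(y_ix_i)=\Sigma\beta+O(n^{-1/2}\|\beta\|)\quad\text{in norm}.$$

Let $a$ be a fixed linear combination of $a_0,\cdots,a_L$, and put $z_i=y_ix_i^{\mathrm T}a$ for $i\in G_L$. Given $a$, the sum $\sum z_i$ has mean $ma^{\mathrm T}\bar\gamma_L$, and $\sum Ez_i^2\le Cm\|a\|^2$. By Lemma 6.1(a), it suffices to find $a$ such that

$$n(a^{\mathrm T}\bar\gamma_L)^2/\|a\|^2\xrightarrow{p}\infty.\tag{5}$$

In the first case take $a=a_0$. Since $\mathrm{Var}(u^{\mathrm T}a_0)\le C\|u\|^2/n$,

$$a_0^{\mathrm T}\bar\gamma_L=\{1+o_p(1)\}\|\Sigma\beta\|^2,\qquad\|a_0\|^2=O_p(\|\beta\|^2+p/n).$$

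This gives (5).

In the second case, note that for fixed $u,w$, (4) gives

$$E\{u^{\mathrm T}(S_j-\Sigma)w\}^2\le C\|u\|^2\|w\|^2/n.$$

Summing over an orthonormal basis of vectors $u$ yields $E\|S_jw\|^2\le Ch\|w\|^2$. The matrix $S_j$ is independent of $a_j$, and

$$a_{j+1}-\Sigma^j\alpha=(S_j-\Sigma)a_j+\Sigma(a_j-\Sigma^{j-1}\alpha).$$

By induction, for $1\le j\le L$,

$$E\|a_j\|^2\le Ch^{j-1},\qquad E\{u^{\mathrm T}(a_j-\Sigma^{j-1}\alpha)\}^2\le C\|u\|^2h^{j-1}/n.$$

Write $P_k(x)=\sum_{j=1}^kc_jx^{j-1}$ and take $a=\sum c_ja_j$. Then $\|a\|^2=O_p(h^{k-1})$ and

$$a^{\mathrm T}\bar\gamma_L=\alpha^{\mathrm T}\{I-Q_k(\Sigma)\}\beta+O_p\big(\|\beta\|\sqrt{h^{k-1}/n}\big).$$

The main term is at least $(\tau-\tau_k)\|\beta\|$ in absolute value. Since $\|\beta\|\le1$, we have $r_k\to0$, so the remainder is of smaller order. The ratio in (5) is therefore at least of order $\|\beta\|^2/r_k$ in probability. ∎

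The proof of Theorem 2.3 needs Lemmas 6.2 and 6.3. A *Jacobi matrix* is a symmetric tridiagonal matrix with nonzero entries next to the diagonal. We denote the standard basis of $\mathbb R^{k+1}$ by $e_0,\cdots,e_k$.

**Lemma 6.2** *For each $k\ge1$ there are a $(k+1)\times(k+1)$ Jacobi matrix $J$ with eigenvalues in $[1,\kappa]$ and a unit vector $\theta$ such that $e_0^{\mathrm T}\theta=\tau_k$ and $J\theta$ is a multiple of $e_k$. Moreover, there are $\Delta_0,C>0$ such that, for each $\Delta\in[0,\Delta_0]$, some $\theta_t=\theta+tJ^{-1}e_{k-1}$ with $|t|\le C\Delta$ satisfies $\|\theta_t\|\ge1/2$ and $e_0^{\mathrm T}\theta_t\ge(\tau_k+\Delta)\|\theta_t\|$.*

*Proof* Let $s_i=\{\kappa+1-(\kappa-1)\cos(i\pi/k)\}/2$ for $0\le i\le k$. These points increase from $1$ to $\kappa$, and $Q_k(s_i)=(-1)^i\tau_k$. The Lagrange weights $w_i=\prod_{j\ne i}s_j/(s_j-s_i)$ have signs $(-1)^i$. They satisfy $\sum w_iP(s_i)=P(0)$ for every polynomial $P$ of degree at most $k$. Taking $P=Q_k$ gives $\tau_k\sum|w_i|=1$.

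Put $D=\mathrm{diag}(s_i)$, $u_i=(\tau_k|w_i|)^{1/2}$ and $\theta=Q_k(D)u/\tau_k$. Then $u$ and $\theta$ are unit vectors, and

$$u^{\mathrm T}D^j\theta=\tau_k\sum_iw_is_i^j=\tau_k1\{j=0\},\qquad0\le j\le k.$$

The vectors $u,Du,\cdots,D^ku$ are linearly independent. In the orthonormal basis obtained from them by Gram–Schmidt, $u$ becomes $e_0$ and $D$ becomes a Jacobi matrix $J$. The last display gives $e_0^{\mathrm T}\theta=\tau_k$ and $J\theta\perp e_0,\cdots,e_{k-1}$.

The derivative of $e_0^{\mathrm T}\theta_t/\|\theta_t\|$ at $t=0$ is

$$(e_0-\tau_k\theta)^{\mathrm T}J^{-1}e_{k-1}=e_{k-1}^{\mathrm T}P_k(J)e_0.$$

This equals the leading coefficient of $P_k$ times $\prod_{l=1}^{k-1}J_{l-1,l}$, so it is nonzero. The second assertion follows. ∎

Now fix a $(k+1)\times(k+1)$ Jacobi matrix $J$ with eigenvalues in $[1,\kappa]$. Choose $k$ mutually orthogonal subspaces of $\alpha^\perp$, each of dimension $q=\lfloor(p-1)/k\rfloor$. Draw $v_l$ uniformly from the unit sphere of the $l$th subspace, independently, and put $V=(\alpha,v_1,\cdots,v_k)$. Given $V$, draw $n$ independent centered normal vectors $(X_i,Y_i)$ with

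$$\mathrm{Var}(X_i)=VJV^{\mathrm T}+I-VV^{\mathrm T},\qquad\mathrm{Cov}(X_i,Y_i)=V\gamma,\qquad\mathrm{Var}(Y_i)=1.\tag{6}$$

Let $\mathbb P_\gamma$ be the law of the sample, averaged over $V$. The law of the covariates does not depend on $\gamma$.

**Lemma 6.3** *There are $c,C>0$, depending only on $J$ and $\kappa$, such that the following holds. If $p\ge Cn$, $\|\gamma\|\le c$, and $\gamma_l=0$ for $l<k-1$, then*

$$\mathrm{TV}(\mathbb P_\gamma,\mathbb P_0)\le C\left\{\sum_{l=k-1}^k|\gamma_l|\sqrt n\Big(\frac np\Big)^{l/2}+\frac{n\|\gamma\|^2}{\sqrt p}+\|\gamma\|+\frac np\right\}.$$

*Proof* We have $q\asymp p$ and may assume $q\ge n$. The joint covariance in (6) has eigenvalues in $[1/2,\kappa+1]$. Hence, for each $V$, replacing $\gamma_0$ by zero costs at most $Cn\gamma_0^2$ in KL. By Pinsker's inequality, we may assume $\gamma_0=0$.

*Step 1: Latent factors.* The matrix $J-I+e_0e_0^{\mathrm T}$ is positive definite, because no eigenvector of a Jacobi matrix is orthogonal to $e_0$. For small $\|\gamma\|$ we can therefore construct $f_0,\cdots,f_k,Y\in\mathbb R^n$, independently across the $n$ rows, as follows. In each row the variables are centered and jointly normal, the $f_l$ have covariance $J-I+e_0e_0^{\mathrm T}$, their covariance with $Y$ is $\gamma$, and $Y$ has variance one.

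In coordinates adapted to the subspaces, the data consist of $f_0=X\alpha$, $Y$, and the $n\times q$ blocks

$$\mathbf X_l=f_lv_l^{\mathrm T}+\mathbf E_l,\qquad1\le l\le k,$$

where the $\mathbf E_l$ are independent standard normal matrices. Any remaining coordinates are independent noise and can be dropped.

*Step 2: Gaussian directions.* We replace the law of each $v_l$ by $N(0,I_q/q)$. Given the factors, this affects only $\mathbf X_l^{\mathrm T}f_l/\|f_l\|$. Under either law this vector is spherically symmetric. Given also $\|v_l\|$, its squared norm is noncentral $\chi^2_q$ with noncentrality $\|f_l\|^2\|v_l\|^2$.

A noncentral $\chi^2_q(s)$ variable is distributed as $\chi^2_{q+2P}$, with $P$ Poisson of mean $s/2$. Also

$$\mathrm{TV}(\chi^2_j,\chi^2_{j+2})=\tfrac12E|\chi^2_j/j-1|\le(2j)^{-1/2}.$$

Coupling the Poisson variables gives $\mathrm{TV}(\chi^2_q(s),\chi^2_q(s'))\le|s-s'|/\sqrt q$. Since $E\|f_l\|^2\le\kappa n$ and $E|\|v_l\|^2-1|\le\sqrt{2/q}$, the replacement costs at most $Cn/q$ in TV, for both $\gamma$ and $0$. From now on the $v_l$ are Gaussian, and expectations are taken under $\gamma$.

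*Step 3: Two identities.* Put $W_l=\mathbf X_l\mathbf X_l^{\mathrm T}$. Given $f_l=f$, the columns of $\mathbf X_l$ are independent $N(0,I+ff^{\mathrm T}/q)$. Their log likelihood ratio against pure noise is

$$\Psi_l(f)=\frac{f^{\mathrm T}W_lf}{2(q+\|f\|^2)}-\frac q2\log\Big(1+\frac{\|f\|^2}q\Big).$$

Given $(f_0,Y)$, the factors $f_1,\cdots,f_k$ are normal with means

$$M_l=(J_{0l}/J_{00})f_0+\gamma_lY.$$

Their covariance is $G\otimes I_n$, where $G$ is the block with indices $1,\cdots,k$ of

$$J-I-(J_{01}^2/J_{00})e_1e_1^{\mathrm T}-\gamma\gamma^{\mathrm T}.$$

The matrix $G$ has bounded entries. It is tridiagonal, because $\gamma$ is supported on two adjacent indices.

Let $\Lambda$ be the integral of $\exp\{\sum_l\Psi_l(f_l)\}$ against this normal law, with the blocks held fixed. The conditional density of $Y$ given the covariates, relative to $N(0,I_n)$, is proportional to $\Lambda$. Define

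$$\bar f_l=E(f_l\mid\text{data}),\qquad h_l=E\{\nabla\Psi_l(f_l)\mid\text{data}\}.$$

For fixed data, $\Psi_l$ is bounded above and has bounded gradient. Differentiation under the integral and Gaussian integration by parts therefore give

$$\nabla_Y\log\Lambda=\sum_{l=1}^k\gamma_lh_l,\qquad\bar f_l=M_l+\sum_{j=1}^kG_{lj}h_j.\tag{7}$$

The Gaussian logarithmic Sobolev inequality [14] states that a law with density $\pi$ relative to $N(0,I_n)$ has KL divergence at most $\frac12E_\pi\|\nabla\log\pi\|^2$ from it. Apply this conditionally on the covariates. Under $\gamma=0$ the covariates have the same law, and $Y$ is an independent $N(0,I_n)$ vector. Writing $H_l=(E\|h_l\|^2)^{1/2}$, we obtain for the two laws of the data

$$\mathrm{KL}\le\frac12\Big(\sum_{l=1}^k|\gamma_l|H_l\Big)^2.\tag{8}$$

*Step 4: The gradient is nearly linear.* Fix $l$, and put $s=\|f_l\|^2$ and $\bar s=Es\le\kappa n$. Direct differentiation gives

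$$\nabla\Psi_l(f_l)=\frac{W_l-qI}{q+s}f_l-\frac{s\,U}{q+s}f_l,\qquad U=\frac{\|\mathbf X_l^{\mathrm T}f_l\|^2}{s(q+s)}.$$

Given $f_l$, the variable $qU$ is $\chi^2_q$. The matrix

$$A_l=\frac{W_l-(q+\bar s)I}{q+\bar s}$$

depends only on the data, and

$$\|\nabla\Psi_l(f_l)-A_lf_l\|\le\left\{\frac{|s-\bar s|\,\|W_l-qI\|}{q^2}+\frac{|s-\bar s|}{q}+\frac{s|U-1|}{q}\right\}\sqrt s.\tag{9}$$

With probability at least $1-2e^{-t^2/2}$, all singular values of $\mathbf E_l$ are within $\sqrt n+t$ of $\sqrt q$ [15]. Adding $f_lv_l^{\mathrm T}$ moves them by at most $\|f_l\|\|v_l\|$. Hence $\|W_l-qI\|\le C\sqrt{nq}$ outside an event of probability at most $Ce^{-cn}$. Each fixed $L^j$ norm of $\|W_l-qI\|$ is also $O(\sqrt{nq})$.

The fixed $L^j$ norms of $s$, $s-\bar s$ and $U-1$ are $O(n)$, $O(\sqrt n)$ and $O(q^{-1/2})$, respectively. By Hölder's inequality, the right side of (9) has $L^2$ norm at most $Cn/q\le C$.

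Take conditional expectations given the data. Outside the exceptional event, $\|A_l\|\le C\sqrt{n/q}$. By Hölder's inequality, that event contributes at most $C\sqrt ne^{-cn}\le C$ to the $L^2$ norm of $A_l\bar f_l$. Consequently,

$$H_l\le C\sqrt{n/q}\,(E\|\bar f_l\|^2)^{1/2}+C.\tag{10}$$

*Step 5: Decay along the chain.* Set $H_0=\sqrt n$ and $H_{k+1}=0$. Only $M_1$ involves $f_0$, and $G$ is tridiagonal. So (7) and (10) imply, for $1\le l\le k$,

$$H_l\le\xi(H_{l-1}+H_l+H_{l+1})+B,\qquad\xi=C\sqrt{n/q},\quad B=C\Big(\frac{n\|\gamma\|}{\sqrt q}+1\Big).$$

We may assume $6\xi\le1$. Put $w_l=(6\xi)^l\sqrt n+2B$, which is nonincreasing in $l$, and let $t=\max_{0\le l\le k}H_l/w_l<\infty$. For $l\ge1$,

$$H_l\le3t\xi w_{l-1}+B\le(t+1)w_l/2.$$

Since $H_0\le w_0$, we get $t\le\max\{1,(t+1)/2\}$, and so $t\le1$. Insert $H_l\le w_l$ in (8), use Pinsker's inequality, and add the cost of Step 2. ∎

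*Proof of Theorem 2.3* Take $g=0$, $\eta=0$ and $T_i$ independent of everything else. It suffices to find a mixture of null models and a mixture of alternatives whose TV distance is at most $\epsilon$. We take $c\le1/2$.

First consider $\Sigma=I$, $\beta=\rho\alpha$ and $\sigma^2=1-\rho^2$. Its KL divergence from the standard normal null model is $-\frac n2\log(1-\rho^2)\le n\rho^2$. This settles every case in which $r\le C/n$. In particular it settles $p\le C_0n$ for any fixed $C_0$, by the $L$th term of (3). We choose $C_0$ so large that Lemma 6.3 applies to the matrices of Lemma 6.2 for all indices up to $L$, with $Cn/p\le\epsilon/2$. Assume now that $p>C_0n$.

Let $k\le L$ satisfy $\tau_k<\tau\le\tau_{k-1}$, and put $\Delta=\tau-\tau_k$. Let $\Delta_0$ be the smallest of the constants of Lemma 6.2 for indices up to $L$.

Suppose that $\Delta\le\Delta_0$. Take $J$ and $\theta_t$ from Lemma 6.2, and put $\gamma=sJ\theta_t$, where $s^2\theta_t^{\mathrm T}J\theta_t=\rho^2$. For every $V$, (6) is a linear model satisfying A1–A4, with $\beta=sV\theta_t$, $R^2=\rho^2$ and $|\alpha^{\mathrm T}\beta|\ge\tau\|\beta\|$. Moreover, $|\gamma_k|\le C\rho$, $|\gamma_{k-1}|\le C\rho\Delta$, and the other coordinates vanish. Lemma 6.3 gives

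$$\mathrm{TV}(\mathbb P_\gamma,\mathbb P_0)\le C\left\{\rho\Delta\sqrt n\Big(\frac np\Big)^{(k-1)/2}+\rho\sqrt n\Big(\frac np\Big)^{k/2}+\frac{n\rho^2}{\sqrt p}+\rho\right\}+\frac\epsilon2.$$

Each term in braces is $O(\sqrt c)$. For the first, use the $k$th term of (3). For the second, use the $(k+1)$th term and $\tau-\tau_{k+1}\ge\tau_k-\tau_{k+1}$. For the last two, use $\rho^2\le c\min\{\sqrt p/n,1\}$.

Suppose that $\Delta>\Delta_0$, so that $r\le C(p/n)^{k-1}/n$. The case $k=1$ was settled above. For $k\ge2$, use Lemma 6.2 with index $k-1$ and $t=0$. The cosine is then $\tau_{k-1}\ge\tau$, and Lemma 6.3 gives

$$\mathrm{TV}(\mathbb P_\gamma,\mathbb P_0)\le C\big\{\rho\sqrt n(n/p)^{(k-1)/2}+n\rho^2/\sqrt p+\rho\big\}+\epsilon/2.$$

The terms in braces are again $O(\sqrt c)$. Taking $c$ small completes the proof. ∎

For Sections 3 and 4, let $\mathcal L_j$ denote the Gaussian linear model with $j$ independent observations $x_i\sim N(0,\Sigma)$ and $y_i=x_i^{\mathrm T}\beta^{(2)}+\varepsilon_i$.

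**Lemma 6.4** *Assume B1–B3, and let the eigenvalues of $\Sigma$ lie in $[1/2,\kappa+1]$.*

*(a) The law of $(OX^{(2)},OY)$ is uniformly within $o(1)$ of $\mathcal L_{N-K}$ in TV.*

*(b) For every test $\phi$ and every $\epsilon>0$, there is a test $\phi'$ in $\mathcal L_N$ with the following property. At each parameter with $\mathrm{Var}(y_i)=1$, $E\phi'$ is within $\epsilon$ of an average of $E\phi$ over models with the same $(\beta^{(2)},\Sigma,\sigma)$.*

*Proof* (a) Condition on $(X^{(1)},T)$. The transformed data differ from $\mathcal L_{N-K}$ only by the shift $O\eta(T)$ in the covariates and the shift $Og(T)$ in the errors. Since $O$ annihilates step functions on the $K$ intervals, B2 gives

$$\|O\eta(T)\|_F^2\le nM^2/K^2,\qquad\|Og(T)\|^2\le nM^2\sigma^2/K^2.$$

The KL divergence is thus $O(n/K^2)$, which tends to zero by B3.

(b) Take $g=0$, $\eta=0$, and $X^{(1)}$ standard normal. Give $\zeta$ and $\beta^{(1)}+\zeta^{\mathrm T}\beta^{(2)}$ independent $N(0,t^2)$ entries. Rotate $(X^{(2)},Y)$ into the column space of $X^{(1)}$ and its orthogonal complement. The $N$ rows in the complement follow $\mathcal L_N$.

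Given $X^{(1)}$ and $(\beta^{(2)},\Sigma,\sigma)$, the other $p_1$ rows are independent of these and have the form $tA\Xi+E$. Here $A$ is an invertible matrix determined by $X^{(1)}$, $\Xi$ is standard normal, and $E$ is independent of $\Xi$ with bounded covariance. Deleting $E$ costs at most $E\min\{1,\|A^{-1}E\|_F/t\}$ in TV. For fixed $n,p_1,p_2$ this tends to zero uniformly as $t\to\infty$. Let $\phi'$ simulate $X^{(1)}$, $T$ and $tA\Xi$, undo the rotation, and apply $\phi$. ∎

*Proof of Theorem 3.1* The model $\mathcal L_{N-K}$ satisfies (4) with $\mu_i=0$ and $\omega_i=0$, and $N-K\sim N$. So Lemma 6.4(a) and the proofs of Theorems 2.1 and 2.2 give the level and the power. The lower bound follows from Lemma 6.4(b) and Theorem 2.3. ∎

The last lemma is a version of the second moment argument in [16].

**Lemma 6.5** *Let $\Lambda=dP_1/dP_0$ satisfy $\limsup E_0\Lambda^2\le e^{s^2}$, where $s>0$. Suppose that $S\xrightarrow{d}N(0,1)$ under $P_0$, and that $\liminf P_1(S>x)\ge\Phi(s-x)$ for all $x$. Then $\limsup E_0\phi\le b$ implies $\limsup E_1\phi\le\Phi(s-z_b)$.*

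*Proof* Put $\psi(x)=\min\{e^{sx-s^2/2},H\}$, which is bounded, continuous and nondecreasing. With $Z\sim N(0,1)$,

$$\limsup E_0\{\Lambda-\psi(S)\}^2\le e^{s^2}-2E\psi(Z+s)+E\psi(Z)^2=:\epsilon_H.$$

We have $\epsilon_H\to0$ as $H\to\infty$. For $t=e^{sz_b-s^2/2}$, the inequality $\phi\psi\le(\psi-t)_++t\phi$ gives

$$\limsup E_1\phi\le E\{\psi(Z)-t\}_++tb+\sqrt{\epsilon_H}\le\Phi(s-z_b)+\sqrt{\epsilon_H}.$$

Let $H\to\infty$. ∎

*Proof of Theorem 4.1* By Lemma 6.4 and $N-K\sim N$, it suffices to work in $\mathcal L_N$. Write $\beta=\beta^{(2)}$. Tests of asymptotic level $b$ suffice, since multiplying them by $1-o(1)$ gives level $b$. Our statistics are invariant under scaling of $y$, so take $\mathrm{Var}(y_i)=1$ and put $\gamma=\Sigma\beta$ and $\Gamma=\Sigma-\gamma\gamma^{\mathrm T}$. Given $y$,

$$z=X^{\mathrm T}y/\|y\|\sim N(\|y\|\gamma,\Gamma).$$

The $N-1$ combinations of the rows of $X$ along an orthonormal basis of $y^\perp$ are independent $N(0,\Gamma)$ vectors. Let $\hat t$ be the average of their squared norms.

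*Attainment in (ii).* Take $S=(\|z\|^2-\hat t)/\sqrt{2p}$. We have $\|\Gamma\|\le2$, $\mathrm{tr}\,\Gamma^2\sim p$, $\|\gamma\|^2=\{1+o(1)\}R^2$, and $\hat t=\mathrm{tr}\,\Gamma+O_p(\sqrt{p/N})$. The cross term in $\|z\|^2$ is $O_p(\sqrt N\|\gamma\|)$. Hence, along any sequence of models,

$$S=S_0+\{1+o_p(1)\}NR^2/\sqrt{2p}+o_p(1),\qquad S_0\xrightarrow{d}N(0,1),$$

by Lyapunov's theorem. So $S$ is asymptotically standard normal under the null hypothesis, and $\liminf P(S>x)\ge\Phi(\lambda-x)$ whenever $R^2\ge\rho^2$.

*Attainment in (i).* Put $\mu=\sqrt{x_*}$ and

$$S=S(z)=\frac{\sum_j(e^{\mu z_j-\mu^2/2}-1)}{\sqrt{p(e^{x_*}-1)}}.$$

Under the null hypothesis $z$ is standard normal, and $S\xrightarrow{d}N(0,1)$. Under the alternative, $\gamma=\beta\ge0$. Since $\Gamma^{1/2}=I-c'\gamma\gamma^{\mathrm T}$ for some $c'\in[0,1]$, we can write

$$z=\xi+\{1+o_p(1)\}\sqrt N\gamma,\qquad\xi\sim N(0,I).$$

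Fix $\epsilon\in(0,1)$, and put $\vartheta=(1-\epsilon)\sqrt N\rho\,\gamma/\|\gamma\|$ and $E_j=e^{\mu\xi_j-\mu^2/2}$. The function $S$ is increasing in each coordinate. So, with probability tending to one,

$$S(z)\ge S(\xi)+\frac{\sum_j(e^{\mu\vartheta_j}-1)E_j}{\sqrt{p(e^{x_*}-1)}}.$$

If $\max\vartheta_j>p^{1/8}$, a single term makes the fraction diverge in probability. Otherwise $\sum\vartheta_j^4=o(p)$, and so $\sum\vartheta_j^2E_j=\|\vartheta\|^2+o_p(\sqrt p)$. The definition of $x_*$ gives

$$e^{\mu\vartheta_j}-1\ge\vartheta_j^2(e^{x_*}-1)/x_*.$$

The fraction is therefore at least $(1-\epsilon)^2c_*\lambda-o_p(1)$. Letting $\epsilon\to0$ gives $\liminf P(S>x)\ge\Phi(c_*\lambda-x)$ along every sequence of alternatives.

*Lower bounds.* Let $P_0$ be the standard normal model. By Lemma 6.5, it remains to find mixtures of alternatives with $\limsup E_0\Lambda^2\le e^{s^2}$, where $s=c_*\lambda$ in (i) and $s=\lambda$ in (ii).

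We give $(x_i,y_i)$ the covariance $I+D$, where $D=wv^{\mathrm T}+vw^{\mathrm T}$. Here $w$ is fixed with $\|w\|\to0$, and $v\perp w$ is a random unit vector. For an independent copy $(v',D')$, the only possibly nonzero eigenvalue of $DD'$ is $\|w\|^2v^{\mathrm T}v'$, with multiplicity two. Gaussian integration gives

$$E_0\Lambda^2=E\det(I-DD')^{-N/2}=E(1-\|w\|^2v^{\mathrm T}v')^{-N}.\tag{11}$$

The vector $v$ will be determined by a uniformly random subset $A\subset\{1,\cdots,p\}$ of size $k$. The overlap $H=|A\cap A'|$ is hypergeometric, so its moment generating function is at most the binomial one [17]. Thus

$$Ee^{uH}\le\exp\{(k^2/p)(e^u-1)\}.\tag{12}$$

Let $e_y$ be the coordinate vector of the response.

For (i), take $k=\lceil N\rho^2/x_*\rceil$, $v=1_A/\sqrt k$ and $w=\rho e_y$. Then $\Sigma=I$, $\beta=\rho v\ge0$ and $R^2=\rho^2$. Since $\rho\to0$, (11) is at most $Ee^{uH}$ for some $u\to x_*$. As $k^2/p\to2\lambda^2/x_*^2$, (12) gives $\limsup E_0\Lambda^2\le e^{c_*^2\lambda^2}$.

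For (ii), choose $k$ so that $k/\sqrt p\to\infty$ slowly enough that

$$Nk/p^{3/2}\to0,\qquad k/N\to0,\qquad k/p\le\delta_n^2/2.$$

The assumptions of (ii) allow this. Put $\alpha=1_p/\sqrt p$, $a^2=k/(p-k)$ with $a>0$, and

$$v=\frac{1_A-(k/p)1_p}{\sqrt{k(1-k/p)}},\qquad w=\rho e_y-a\alpha.$$

Then $\Sigma=I-a(\alpha v^{\mathrm T}+v\alpha^{\mathrm T})$, so $\|\Sigma-I\|=a\le\delta_n$. Since $\Sigma(v+a\alpha)=(1-a^2)v$,

$$\beta=\frac{\rho(v+a\alpha)}{1-a^2},\qquad R^2=\frac{\rho^2}{1-a^2}\ge\rho^2.$$

The vector $v+a\alpha$ is a positive multiple of $1_A$, so these models are admissible alternatives.

Now $N\|w\|^2\sim\lambda\sqrt{2p}$, and

$$t:=v^{\mathrm T}v'=\frac{H-k^2/p}{k(1-k/p)}\in[-a^2,1].$$

Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, together with $t^2\le t+2a^2$, we obtain

$$-N\log(1-\|w\|^2t)\le N\|w\|^2(1+\|w\|^2)t+2N\|w\|^4a^2.$$

The last term is $O(k/N)=o(1)$. The first is $u(H-k^2/p)$, where $u\sim\lambda\sqrt{2p}/k\to0$. By (11) and (12),

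$$E_0\Lambda^2\le\exp\{(k^2/p)(e^u-1-u)+o(1)\}\to e^{\lambda^2}.$$

This completes the proof. ∎
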